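# Generalized Covariance Estimator under Misspecification and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Generalized Covariance (GCov) estimator of a misspecified causal-noncausal autoregression when the errors are only assumed to have a logarithmic moment. We find the limit of the objective function for every such error distribution, and show that consistency for a pseudo-true value survives when one transformation of the residuals has infinite variance. For the first $K$ powers of the residuals, the objective function is always within $O_p(T^{-1/(2K)})$ of its population version under the empirical distribution of the errors. This yields the limit theory in five ranges of the tail index, only one of which is Gaussian. Consistency holds with $2K-2$ moments and root-$T$ normality with $4K$ moments, and neither number can be lowered.

## 1 Introduction

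Mixed causal-noncausal autoregressive (MAR) processes describe bubbles and spikes as the effect of large i.i.d. errors on a two-sided filter [Lanne and Saikkonen (2011), Fries and Zakoïan (2019)]. Heavy tails are thus part of the model, and Student or Cauchy errors are the usual examples. The split of the autoregressive order between lags and leads is unknown, so some of the models fitted in an application are wrong [Gourieroux and Jasiak (2018)]. An estimator of these models has to be understood under misspecification and heavy tails together.

This paper provides such a theory for the GCov estimator, which minimizes a portmanteau statistic of transformed residuals. Gourieroux and Jasiak (2023) prove its asymptotic normality under correct specification, and remark that missing moments would change its rate and limit. The regularized and online versions [Giancaterini et al. (2025), Jasiak and Manafi Neyazi (2026)] also concern a correct model. The closest work is Manafi Neyazi (2025), whose Proposition 1 states that a misspecified GCov estimator is consistent for a pseudo-true value and root-$T$ normal. That result relies on finite variances of the transformed residuals and of their products. For the standard transformations $v,v^2,\dots,v^K$, this means $2K$ error moments for consistency and $4K$ for normality. With residuals and squared residuals, the latter condition already excludes $t(4)$, $t(5)$ and $t(6)$ errors.

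We make three contributions. First, we remove the moment conditions from the limit of the objective function (Proposition 1). A pseudo-true value exists if all transformations but one have finite variance, which lowers the requirement from $2K$ to $2K-2$ moments. Second, we show that the objective function tracks its population version under the empirical error distribution, with a rate bound that is the same for all error distributions (Proposition 2). Neither result uses regular variation. Third, we derive the limit laws (Propositions 3 and 4) and prove that the rates and thresholds in the following table cannot be improved, for any $K\ge2$ (Proposition 5). Here $\alpha$ is the tail index, and slowly varying factors are omitted. Only the first row was previously covered by a limit law.

| Tail index | Rate | Limit |
|---|---|---|
| $\alpha>4K$ | $T^{1/2}$ | normal |
| $2K<\alpha<4K$ | $T^{1-2K/\alpha}$ | stable, concentrated on a line |
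| $2K-1<\alpha<2K$ | $T^{2K/\alpha-1}$ | reciprocal of a positive stable variable |
| $2K-2<\alpha<2K-1$ | $T^{1-(2K-2)/\alpha}$ | function of three dependent stable variables |
| $\alpha<2K-2$ | no consistency in general | random objective function |

Several ideas come from earlier work. Limits of sample autocorrelations under regular variation are due to Davis and Resnick (1985, 1986). Davis and Marengo (1990) treat correlation matrices, and Andrews and Davis (2013) use transformed residuals to identify noncausal models. Gaussian limits of misspecified moment estimators are derived by Hall and Inoue (2003) and Gospodinov, Kan and Robotti (2015). Studying circular serial products under random permutations goes back to Wald and Wolfowitz (1943). We combine that device with a lower bound on the variance matrix of the powers that is uniform over all error distributions.

Our setting is univariate and linear, whereas Manafi Neyazi (2025) also allows nonlinear models under high-level conditions. Propositions 1 and 2 cover the boundary values of $\alpha$ in the table, but we obtain limit laws at those values only in part. We do not construct new tests or report simulations.

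**Outline:** Section 2 contains the asymptotic theory. Section 3 establishes its sharpness in a constrained MAR model. Section 4 offers concluding remarks, and the Appendix contains the proofs.

## 2 GCov Under Misspecification

### 2.1 The Generalized Covariance (GCov) Estimator

The data follow the two-sided moving average $y_t=\sum_{j\in\mathbb Z}\pi_j\epsilon_{t-j}$.

**Assumption 1:** The errors are i.i.d. with a nondegenerate distribution $F$, and $E\log^+|\epsilon_t|<\infty$. Moreover, $|\pi_j|\le C\varrho^{|j|}$ for some $\varrho\in(0,1)$.

We fit a MAR($r,s$) model whose vector of lag and lead coefficients $\beta$ lies in a compact set $\mathcal B$. The residuals, available for $t=1,\dots,T$, are
$$v_t(\beta)=\Phi(L)\Psi(L^{-1})y_t=\sum_{i\in\mathbb Z}c_i(\beta)\epsilon_{t-i}.$$
For transformations $a=(a_1,\dots,a_K)'$ with sample mean $\bar a$, let
$$\hat\Gamma(h;\beta)=\frac1T\sum_{t=h+1}^T\big(a(v_t)-\bar a\big)\big(a(v_{t-h})-\bar a\big)'.$$
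For any matrices $\Gamma(0),\dots,\Gamma(H)$ with $\Gamma(0)$ positive definite, put
$$Q(\Gamma)=\sum_{h=1}^H\mathrm{Tr}\big[\Gamma(h)\Gamma(0)^{-1}\Gamma(h)'\Gamma(0)^{-1}\big]=\sum_{h=1}^H\big\|\Gamma(0)^{-1/2}\Gamma(h)\Gamma(0)^{-1/2}\big\|_F^2. \tag{1}$$
The GCov estimator $\hat\beta_T$ minimizes $L_T(\beta)=Q(\hat\Gamma(\cdot;\beta))$ over $\mathcal B$. The proofs show that it is well defined with probability tending to one.

We write $\Gamma(h;\beta,G)$ for the population autocovariances when the errors have distribution $G$. The population objective function based on the first $k$ transformations is $\mathcal L_k(\beta;G)$, with $\mathcal L_0=0$.

The function $Q$ is additive over diagonal blocks and invariant under invertible affine changes of $a$. By the *power case* we mean $a(v)=(v,\dots,v^K)'$ with $K\ge2$. In this case the objective function does not depend on the location or scale of the errors.

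### 2.2 Misspecification in the Parametric Model

**Assumption 2:** For each $\beta\in\mathcal B$, infinitely many $c_i(\beta)$ are nonzero.

**Example 1:** Let the data be MAR($r_0,s_0$), with polynomials $\Phi_0,\Psi_0$ of exact degrees $r_0,s_0$ and roots outside the unit circle. Constrain $\Phi$ and $\Psi$ to have no roots in the open unit disk. If $r<r_0$ or $s<s_0$, the function $\Phi(z)\Psi(1/z)/[\Phi_0(z)\Psi_0(1/z)]$ has a finite nonzero pole, so its Laurent series does not terminate. Assumption 2 therefore holds whenever the constrained model does not nest the true orders.

**Assumption 3:** There is $q\in\{0,\dots,K\}$ such that:

(i) For $k\le q$, $a_k$ is continuous and $E\sup_\beta a_k(v_t(\beta))^2<\infty$. The variance matrix of these $q$ transformed residuals is nonsingular for each $\beta$.

(ii) For $k>q$, $a_k(v)$ is $|v|^{p_k}$ or $\mathrm{sgn}(v)|v|^{p_k}$. The exponents $p_k>0$ are distinct, and $E|\epsilon_t|^{2p_k}=\infty$.

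In the power case, Assumption 3 follows from Assumptions 1 and 2, by Lemma A.2. Then $q$ is the largest $k\le K$ with $E\epsilon_t^{2k}<\infty$.

For $j,k>q$, define
$$W_{jk}(h;\beta)=\sum_i a_j(c_i)a_k(c_{i-h}),\qquad \hat R_{jk}=\frac{\sum_t a_j(\epsilon_t)a_k(\epsilon_t)}{\big(\sum_t a_j(\epsilon_t)^2\sum_t a_k(\epsilon_t)^2\big)^{1/2}}.$$
For a correlation matrix $R$, let $\Lambda(\beta;R)=Q(R\circ W(\cdot;\beta))$, where $\circ$ is the entrywise product. Set $\Lambda=0$ if $q=K$.

**Proposition 1:** Under Assumptions 1 to 3, $\Lambda$ is well defined and jointly continuous, and
$$\sup_{\beta\in\mathcal B}\big|L_T(\beta)-\mathcal L_q(\beta;F)-\Lambda(\beta;\hat R)\big|\xrightarrow{p}0 .$$

**Proof:** See Appendix A.1.

When $q=K-1$, the matrix $\hat R$ is the scalar 1, so the limit is not random.

**Corollary 1:** Under Assumptions 1 to 3, suppose $q\ge K-1$. Then $L_T$ converges uniformly in probability to
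$$\mathcal L_\infty(\beta)=\begin{cases}\mathcal L_K(\beta;F), & q=K,\\[2pt] \mathcal L_{K-1}(\beta;F)+\sum_{h=1}^H W_{KK}(h;\beta)^2/W_{KK}(0;\beta)^2, & q=K-1.\end{cases}$$
The distance from $\hat\beta_T$ to the set of minimizers of $\mathcal L_\infty$ tends to zero in probability. In the power case, the condition $q\ge K-1$ is $E|\epsilon_t|^{2K-2}<\infty$.

We say that $F$ has *tail index* $\alpha>0$ if $P(|\epsilon_t|>x)$ is regularly varying with index $-\alpha$ and $P(\epsilon_t>x)/P(|\epsilon_t|>x)\to p_+$. Choose $u_T$ with $TP(|\epsilon_t|>u_T)\to1$. Let $\xi_i=\delta_i\mathcal E_i^{-1/\alpha}$, where the $\mathcal E_i$ are the arrival times of a unit Poisson process and the $\delta_i$ are independent signs, positive with probability $p_+$.

For $n>\alpha$, put $S_n=\sum_i\xi_i^n$. For $\alpha/2<n<\alpha$, let $S_n$ be the limit, as $\delta\downarrow0$, of the sum over $|\xi_i|>\delta$ minus its mean. Each $S_n$ is stable with index $\alpha/n$. It is classical that the point process of the $\epsilon_t/u_T$, $t\le T$, converges to that of the $\xi_i$, and that
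$$u_T^{-n}\sum_{t=1}^T\epsilon_t^n\xrightarrow{d}S_n\quad(n>\alpha),\qquad u_T^{-n}\sum_{t=1}^T(\epsilon_t^n-E\epsilon_t^n)\xrightarrow{d}S_n\quad(\alpha/2<n<\alpha), \tag{2}$$
jointly for finitely many integers $n$ [LePage, Woodroofe and Zinn (1981), Resnick (2007, Chapter 7)].

**Corollary 2:** Consider the power case under Assumptions 1 and 2, with tail index $\alpha<2K-2$. Then $L_T\xrightarrow{d}\mathcal L_q(\cdot;F)+\Lambda(\cdot;R)$ in the uniform norm, where
$$R_{jk}=S_{j+k}/(S_{2j}S_{2k})^{1/2},\qquad j,k>\alpha/2.$$
If $q+1=\alpha/2$, the remaining row and column of $R$ vanish off the diagonal. Every weak limit point of $(\hat\beta_T,\hat R)$ consists of $R$ and a minimizer of this random function.

### 2.3 The Objective Function at the Empirical Distribution

From now on we consider the power case. Let $F_T$ be the empirical distribution of the centered errors $\epsilon_t-\bar\epsilon$, $t\le T$. It has all moments, so $\mathcal L_K(\beta;F_T)$ makes sense even when $\mathcal L_K(\beta;F)$ does not.

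**Proposition 2:** Let Assumptions 1 and 2 hold.

(i) We have
$$\sup_{\beta\in\mathcal B}|L_T(\beta)-\mathcal L_K(\beta;F_T)|=O_p\big(T^{-1/(2K)}\big),$$
and the same bound holds for the gradients.

(ii) Suppose the data are MAR($r_0,s_0$) with parameter $\theta_0$, and $\hat\theta\xrightarrow{p}\theta_0$. Let $\hat{\mathcal L}$ be the population objective function for the process with parameter $\hat\theta$ and errors drawn from its $T$ fitted residuals. Then
$$\sup_{\beta\in\mathcal B}|L_T(\beta)-\hat{\mathcal L}(\beta)|=O_p\big(T^{-1/(2K)}+\|\hat\theta-\theta_0\|\big).$$

**Proof:** See Appendix A.3.

**Remark 1:** The minimizer of $\hat{\mathcal L}$ is the estimated binding function $b(\hat\theta,\hat f)$ of Manafi Neyazi (2025). By part (ii), $\hat\beta_T$ asymptotically minimizes $\hat{\mathcal L}$, even in the random regime of Corollary 2.

### 2.4 Asymptotic Distributions

**Assumption 4:** $E|\epsilon_t|^{2K-2}<\infty$, and $\mathcal L_\infty$ has a unique minimizer $b$. This point is interior to $\mathcal B$, and the Hessian $J$ at $b$ is positive definite.

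Without loss of generality $E\epsilon_t=0$. The function $\mathcal L_K(\beta;G)$ depends on $G$ only through its central moments $m_2,\dots,m_{2K}$. Denote its minimizer, the binding function, by $\mathsf b$. The limit laws involve derivatives of $\mathsf b$, whose existence is proved in Appendix A.4.

If $E\epsilon_t^{2K}<\infty$, then $\mathsf b$ is smooth near the true moments, and we set $D_1=\partial\mathsf b/\partial m_{2K}$.

If $E\epsilon_t^{2K}=\infty$, we replace the last two moments by the coordinates
$$x=m_{2K-1}/\sqrt{m_{2K}},\qquad z=1/\sqrt{m_{2K}}.$$
The binding function extends smoothly to $x=z=0$. With $dm_n$ denoting deviations from the true moments,
$$\mathsf b=b+\sum_{n=2}^{2K-2}A_n\,dm_n+B_1x^2+B_2xz+B_3z^2+o\big(\|dm\|+x^2+z^2\big). \tag{3}$$
We set $D_2=B_1m_{2K-1}^2+B_2m_{2K-1}+B_3$ when $m_{2K-1}$ exists, and $D_3=B_1$, $D_4=A_{2K-2}$.

Finally, when $E\epsilon_t^{2K}<\infty$, write $\Gamma_h=\Gamma(h;\beta,F)$ and $\tilde a_t=\Gamma_0^{-1}[a(v_t)-Ea(v_t)]$, and define
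$$\ell_t(\beta)=\sum_{h=1}^H\Big\{2\tilde a_t'\Gamma_h\tilde a_{t-h}-\tilde a_t'\big(\Gamma_h'\Gamma_0^{-1}\Gamma_h+\Gamma_h\Gamma_0^{-1}\Gamma_h'\big)\tilde a_t\Big\}.$$

**Proposition 3:** Let Assumptions 1, 2 and 4 hold.

(i) If $E\epsilon_t^{4K}<\infty$, then $\sqrt T(\hat\beta_T-b)\xrightarrow{d}N(0,J^{-1}IJ^{-1})$, where $I$ is the long-run variance of $\partial\ell_t(b)/\partial\beta$. Conversely, if $E\epsilon_t^{2K}<\infty$, $D_1\ne0$ and $\hat\beta_T-b=O_p(T^{-1/2})$, then $E\epsilon_t^{4K}<\infty$.

(ii) If $F$ has tail index $\alpha\in(2K,4K)$, then
$$Tu_T^{-2K}(\hat\beta_T-b)\xrightarrow{d}D_1S_{2K}.$$

(iii) If $E|\epsilon_t|^{2K-1}<\infty$ and $E\epsilon_t^{2K}=\infty$, then
$$\Big(\frac1T\sum_{t=1}^T\epsilon_t^{2K}\Big)(\hat\beta_T-b)\xrightarrow{p}D_2.$$
In particular, for a tail index $\alpha\in(2K-1,2K)$, we have $T^{-1}u_T^{2K}(\hat\beta_T-b)\xrightarrow{d}D_2/S_{2K}$.

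(iv) If $F$ has tail index $\alpha\in(2K-2,2K-1)$, then
$$Tu_T^{-(2K-2)}(\hat\beta_T-b)\xrightarrow{d}D_3\,\frac{S_{2K-1}^2}{S_{2K}}+D_4S_{2K-2}.$$

**Proof:** See Appendix A.4.

**Remark 2:** The first half of part (i) is the case considered by Manafi Neyazi (2025), and is included for completeness. Our expression for $I$ accounts for the sampling error in the weighting matrix and in the derivatives, as in Hall and Inoue (2003).

Centering at $b_T=\arg\min_\beta\mathcal L_K(\beta;F_T)$ saves two moments.

**Proposition 4:** Under Assumptions 1, 2 and 4, $\hat\beta_T-b_T=O_p(T^{-1/(2K)})$. If $E|\epsilon_t|^{4K-2}<\infty$, then $\sqrt T(\hat\beta_T-b_T)$ has a centered, possibly singular, normal limit.

**Proof:** See Appendix A.4.

## 3 Causal-Noncausal Autoregressive Models with Constraints

We now verify Assumption 4 in a basic case and show that the limits above do not vanish. The data are MAR(0,1),
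$$y_t=\psi y_{t+1}+\epsilon_t.$$
We fit a MAR($r,0$) model with $1\le r\le H$. Its parameter $\beta=(\phi_1,\dots,\phi_r)'$ ranges over the closure of the stationarity region. Assumption 2 holds for $0<|\psi|<1$, by Example 1.

Let $F$ have infinite support. When $E|\epsilon_t|^{2k-1}<\infty$, let $P_k$ be the monic polynomial of degree $k$ that is orthogonal under $F$ to all polynomials of lower degree. Whenever the moments exist, define
$$\nu_k=E\frac{dP_k}{dv}(\epsilon_t),\qquad \mathcal I_k=m_2\sum_{j=1}^k\frac{\nu_j^2}{EP_j(\epsilon_t)^2}\ \ge 1.$$
The quantity $\mathcal I_k$ is the polynomial lower bound on standardized Fisher information [Jarrett (1984)].

**Proposition 5:** Under Assumption 1, there is $\psi^*>0$, depending on $F$, $K$, $H$ and $r$, such that the following hold for $0<|\psi|<\psi^*$.

(i) If $E|\epsilon_t|^{2K-2}<\infty$, then Assumption 4 holds and $b=(\psi/\mathcal I_q,0,\dots,0)'+O(\psi^2)$.

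(ii) Whenever they are defined, $D_1$ and $D_2$ are nonzero if $\nu_K\ne0$, and $D_3$ is nonzero if $\nu_{K-1}\neq0$.

(iii) Let $K=2$ and $m_3=0$. If $m_4=\infty$, then $D_2\ne0$. If $m_4$ is finite and differs from $3m_2^2$, then $D_1\ne0$.

(iv) If $F$ has any tail index $\alpha<2K-2$, there is no nonrandom sequence $\beta_T$ with $\hat\beta_T-\beta_T\xrightarrow{p}0$.

**Proof:** See Appendix A.5.

**Remark 3:** For the exponential distribution, integration by parts gives $\nu_k=-P_k(0)=(-1)^{k+1}k!$. Mixing in a small Pareto component of index $\alpha$ keeps $\nu_k\ne0$ for all $k$ with $2k-1<\alpha$. The conditions of part (ii) can therefore be met for every $K$ and every $\alpha$ in Proposition 3(ii)–(iv). If $D_3\ne0$, the limit in Proposition 3(iv) is not identically zero, since $S_{2K-1}^2/S_{2K}$ is positive and $S_{2K-2}$ takes both signs. Hence all three nonstandard rates are attained.

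**Example 2:** Take $K=2$ and a small $\psi\neq0$. The exact rate is $T^{1/3}$ for $t(6)$ errors and $T^{1/5}$ for $t(5)$ errors, with stable limits. For $t(4)$ errors, $P(\epsilon_t^4>y)\sim6/y$, so $\sum_t\epsilon_t^4/(T\log T)\xrightarrow{p}6$ and
$$(\log T)(\hat\beta_T-b)\xrightarrow{p}D_2/6\ne0.$$
For Cauchy errors, no pseudo-true value exists.

After time reversal, $r=H=2$ gives the orders of the non-nested experiment in Manafi Neyazi (2025), which uses these three Student distributions. We have not checked whether the coefficients used there lie below $\psi^*$. For symmetric errors $D_1$ and $D_2$ are of order $\psi^3$, so these effects may be hard to see in moderate samples.

## 4 Conclusion

This paper extends the misspecification theory of the GCov estimator in MAR models to heavy-tailed errors. With $K$ powers of the residuals, the estimator behaves like the binding function evaluated at the empirical error distribution. It is consistent with $2K-2$ moments and root-$T$ normal with $4K$ moments, and both thresholds are sharp. The remaining boundary limit laws, vector autoregressions, and model selection tests that adapt to the tail index are open.

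## A Appendix

Below, $C$ and $c$ are positive constants that may change from line to line.

### A.1 Proof of Proposition 1 and Its Corollaries

A nontrivial linear combination of the $a_k$, $k>q$, has no zeros in some punctured neighborhood of the origin. The nonzero $c_i(\beta)$ accumulate at the origin, so $W(0;\beta)$ is positive definite. By continuity and compactness, $W(0;\beta)\succeq c\,\mathrm{Id}$. The Schur product theorem then gives $R\circ W(0;\beta)\succeq c\,\mathrm{Id}$ for every correlation matrix $R$. Thus $\Lambda$ is well defined and continuous.

For $k>q$, let $N_k=\sum_{t=1}^Ta_k(\epsilon_t)^2$, so that $N_k/T\to\infty$ almost surely. Shifting a range of summation by a fixed amount changes the sums below by $O_p(1)$.

*Step 1: Large errors are isolated.* Fix $l\ne0$ and $M>0$. Conditioning on the unordered sample and using exchangeability gives
$$E\Big[N_k^{-1}\sum_{t:\,1\le t,\,t+l\le T}a_k(\epsilon_t)^2\,\mathbf 1\{|\epsilon_{t+l}|>M\}\Big]\le P(|\epsilon_1|>M),$$
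with $0/0=0$. Split each of the following sums according to whether $|\epsilon_{t+l}|\le M$, apply the Cauchy–Schwarz inequality to the second, and let $T$ and then $M$ tend to infinity. For $j,k>q$, this gives
$$\sum_t\min(|\epsilon_t|,|\epsilon_{t+l}|)^{2p_k}=o_p(N_k),\qquad\sum_t|a_j(\epsilon_t)a_k(\epsilon_{t+l})|=o_p\big(\sqrt{N_jN_k}\big).\tag{A.1}$$

*Step 2: Linearization.* Fix $k>q$ and write $p=p_k$. Put
$$v_t^m=\sum_{|i|\le m}c_i\epsilon_{t-i},\qquad w^m_{k,t}=\sum_{|i|\le m}a_k(c_i)a_k(\epsilon_{t-i}).$$
Uniformly in $\beta$, $|v_t-v_t^m|^{2p}\le C\sum_{|i|>m}\varrho^{p|i|}|\epsilon_{t-i}|^{2p}$. On summing over $t$, the errors dated outside $[1,T]$ contribute $O_p(1)$, by the logarithmic moment. Hence
$$\sum_t|v_t-v_t^m|^{2p}\le C\varrho^{pm}N_k+O_p(1),\qquad \sum_t|v_t^m|^{2p}\le CN_k+O_p(1).$$
For each $\delta>0$, homogeneity and compactness of the unit sphere give
$$|a_k(x+y)-a_k(x)|^2\le\delta|x|^{2p}+C_\delta|y|^{2p},$$
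$$\Big|a_k\Big(\sum_{|i|\le m}x_i\Big)-\sum_{|i|\le m}a_k(x_i)\Big|^2\le\delta\sum_i|x_i|^{2p}+C_{\delta,m}\sum_{i\ne i'}\min(|x_i|,|x_{i'}|)^{2p}.$$
Indeed, each left side vanishes wherever the last term on its right does. Take $x_i=c_i\epsilon_{t-i}$, and use (A.1) and $a_k(xy)=a_k(x)a_k(y)$. We obtain constants $\delta_m\to0$ such that
$$\sup_\beta N_k^{-1}\sum_t\big(a_k(v_t)-w^m_{k,t}\big)^2\le\delta_m+o_p(1).\tag{A.2}$$

*Step 3: Covariances.* By (A.1), only products involving the same error matter in $\sum_tw^m_{j,t}w^m_{k,t-h}$. By (A.2) and the Cauchy–Schwarz inequality, uniformly in $\beta$,
$$(N_jN_k)^{-1/2}\sum_ta_j(v_t)a_k(v_{t-h})=\hat R_{jk}W_{jk}(h;\beta)+o_p(1),\qquad j,k>q.$$
The variable $X_t=1+\sum_{j\le q}\sup_\beta|a_j(v_t)|$ is square integrable, and
$$\sum_tX_t|a_k(\epsilon_{t-i})|\le M^{p_k}\sum_tX_t+\Big(N_k\sum_tX_t^2\mathbf 1\{|\epsilon_{t-i}|>M\}\Big)^{1/2}.$$
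Since $M$ is arbitrary, the left side is $o_p(\sqrt{TN_k})$.

Now divide each $a_k$, $k>q$, by $\sqrt{N_k/T}$. By the last bound and (A.2), its sample mean and its covariances with the first $q$ transformations vanish uniformly. The first $q\times q$ block converges by the uniform ergodic theorem. Finally, $Q$ is uniformly continuous on bounded sets where $\Gamma(0)\succeq c\,\mathrm{Id}$, and additive over blocks. This proves Proposition 1, and Corollary 1 follows by compactness.

For Corollary 2, (2) gives the limit of $\hat R_{jk}$ when $j,k>\alpha/2$. If $q+1=\alpha/2$, then $u_T^{-\alpha}N_{q+1}\xrightarrow{p}\infty$ because $\sum_i|\xi_i|^\alpha=\infty$, so the off-diagonal entries of that row vanish. The continuous mapping theorem gives the limit of $L_T$. The excess of $\mathcal L_q+\Lambda(\cdot;R)$ at $\beta$ over its minimum is continuous in $(\beta,R)$, and is $o_p(1)$ at $(\hat\beta_T,\hat R)$. This gives the last assertion. $\square$

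### A.2 Sample Covariances of Powers

Let $e_t=\epsilon_t-\bar\epsilon$ for all $t\in\mathbb Z$. By location invariance, in this subsection and the next we replace $y_t$ by $\sum_j\pi_je_{t-j}$. Put
$$\hat m_n=\frac1T\sum_{t=1}^Te_t^n,\qquad\mu_n=\frac1T\sum_{t=1}^T|e_t|^n,\qquad\zeta_n=(\mu_{2n-2}\,\mu_2)^{1/2},$$
with $\mu_0=1$. Log-convexity of moments gives $\mu_i\mu_j\le\mu_{i+j-l}\,\mu_l$ for $0\le l\le\min(i,j)$. Consequently
$$\mu_n\le\zeta_n,\qquad\mu_2^{n/2}\le\zeta_n,\qquad\zeta_j\zeta_k\le\zeta_{j+k}.\tag{A.3}$$
Since $F$ is nondegenerate, $1/\mu_2=O_p(1)$.

**Lemma A.1:** Under Assumption 1, $\hat\Gamma_{jk}(h;\beta)-\Gamma_{jk}(h;\beta,F_T)$ is a polynomial in $\beta$ of bounded degree whose coefficients are $O_p(\zeta_{j+k}/\sqrt T)$.

**Proof:** We first show that, for fixed $l_1,\dots,l_n$ with $n\le2K$,
$$\frac1T\sum_{t=1}^T\prod_{i=1}^ny_{t-l_i}-E_{F_T}\prod_{i=1}^ny_{t-l_i}=O_p\big(\zeta_n/\sqrt T\big),\tag{A.4}$$
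where $E_{F_T}$ refers to i.i.d. errors with distribution $F_T$.

*Step 1: Periodic errors.* Let $e_t^\circ$ be the periodic extension of $e_1,\dots,e_T$, and let $y_t^\circ=\sum_j\pi_je^\circ_{t-j}$. Put $\langle t\rangle=\min(|t|,|t-T|)$, and choose $\gamma>1$ with $\varrho\gamma^{2K}<1$.

The logarithmic moment and stationarity give $\sup_t|\epsilon_t|\gamma^{-\langle t\rangle}=O_p(1)$. The mean $\bar\epsilon$ is within $\mu_2^{1/2}$ of the sample median, which is $O_p(1)$. Hence $M_T=\sup_t|e_t|\gamma^{-\langle t\rangle}$ is $O_p(\mu_2^{1/2})$, and also $|e_t^\circ|\le M_T\gamma^{\langle t\rangle}$. For $1\le t\le T$ and fixed $l$, it follows that
$$|y_{t-l}|+|y^\circ_{t-l}|\le CM_T\gamma^{\langle t\rangle},\qquad|y_{t-l}-y^\circ_{t-l}|\le CM_T\varrho^{\langle t\rangle}.\tag{A.5}$$
Replacing $y$ by $y^\circ$ in the average in (A.4) therefore costs at most $CM_T^n/T=O_p(\zeta_n/T)$.

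*Step 2: Permutations.* Given the unordered sample, $(e_1,\dots,e_T)$ is a uniformly random permutation. Denote this conditional expectation by $E^*$. Let $i_1,\dots,i_d$ be distinct modulo $T$, with $2\le d\le2K$. Let $g_1,\dots,g_d$ be functions, determined by the unordered sample, with sample mean zero and sample second moment at most one. Put $\Pi_t=\prod_lg_l(e^\circ_{t-i_l})$. We claim that
$$E^*\Big(\frac1T\sum_t\Pi_t\Big)^2\le C/T.\tag{A.6}$$

At most $d^2T$ pairs $(t,t')$ use overlapping dates. For these pairs,
$$|E^*\Pi_t\Pi_{t'}|\le E^*\Pi_t^2\le \frac{T^d}{T(T-1)\cdots(T-d+1)}\le C.$$
For any other pair, $E^*\Pi_t\Pi_{t'}$ is a sum over $2d$ distinct indices divided by $T(T-1)\cdots(T-2d+1)$. Inclusion–exclusion writes this sum as a fixed linear combination, over partitions of the $2d$ factors, of products of the block sums $\sum_u\prod_{l\in B}g_l(e_u)$. A singleton block has sum zero. Any other block has sum at most $T^{|B|/2}$ in absolute value. Thus $|E^*\Pi_t\Pi_{t'}|\le CT^{-d}$, which proves (A.6).

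Now let $U=T^{-1}\sum_t\prod_{l=1}^d(e^\circ_{t-i_l})^{n_l}$, with $n_l\ge1$ and $\sum_l n_l=n$. If $d=1$, then $U=\hat m_n$ exactly. If $d\ge2$, write each factor as $\hat m_{n_l}$ plus a centered function and expand. Terms with exactly one centered factor average to zero, and (A.6) applies to those with two or more. Therefore
$$E^*\Big(U-\prod_l\hat m_{n_l}\Big)^2\le\frac CT\prod_l\mu_{2n_l}\le\frac{C\zeta_n^2}T.\tag{A.7}$$

*Step 3: Summation.* The average of $\prod_iy^\circ_{t-l_i}$ equals
$$\sum_{j_1,\dots,j_n}\Big(\prod_i\pi_{j_i-l_i}\Big)\frac1T\sum_t\prod_ie^\circ_{t-j_i}.$$
If all $|j_i|<T/2$, distinct indices are distinct modulo $T$. Then (A.7) compares the term with the corresponding term of the expectation under $F_T$, and the weights are absolutely summable. The other tuples have exponentially small total weight, and their averages and expectations are bounded by $\mu_n$. This proves (A.4).

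Both terms on the left of (A.4) are $O_p(\zeta_n)$. Each $v_t(\beta)$ is a finite combination of the $y_{t-l}$ with polynomial coefficients. By (A.3) and (A.5), the coefficients of $\hat\Gamma_{jk}(h)$ differ by $O_p(\zeta_{j+k}/T)$ from those of $T^{-1}\sum_{t=1}^Tv_t^jv_{t-h}^k-\bar a_j\bar a_k$. Applying (A.4) to the three averages and using (A.3) completes the proof. $\square$

**Lemma A.2:** Under Assumptions 1 and 2, there is $c>0$ such that
$$\Gamma(0;\beta,G)\succeq c\,\mathrm{diag}(m_2,m_4,\dots,m_{2K})$$
for all $\beta\in\mathcal B$ and all centered nondegenerate distributions $G$ with finite moments $m_2,\dots,m_{2K}$.

**Proof:** By scaling, let $m_2=1$. Write $v=\sum_ic_iX_i$, with the $X_i$ i.i.d. from $G$. It suffices to prove $EP(v)^2\ge c\sum_{k\ge1}\lambda_k^2m_{2k}$ for every polynomial $P(v)=\sum_{k=0}^K\lambda_kv^k$.

By Assumption 2 and compactness, there is $\delta>0$ with the following property. For each $\beta$, after relabeling, the numbers $0,c_1,\dots,c_K$ are at least $\delta$ apart. We also use a consequence of Lagrange interpolation. If $v^{(0)},\dots,v^{(K)}$ lie in $[-C\sigma,C\sigma]$ and are at least $\delta\sigma/2$ apart, then
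$$\sum_{i=0}^KP(v^{(i)})^2\ge c\sum_k\lambda_k^2\sigma^{2k}.\tag{A.8}$$

Let $X$ be a further independent draw from $G$. Put $v^{(0)}=v$ and $v^{(i)}=v+c_i(X-X_i)$, so that each $v^{(i)}$ is distributed as $v$. By Chebyshev's inequality, there is a constant $M_0$ such that $|v|,|c_1X_1|,\dots,|c_KX_K|\le M_0$ with probability at least $1/2$. This event is independent of $X$. On it, (A.8) applies with $\sigma=|X|$ whenever $|X|\ge M=\max(3,8M_0/\delta)$. Taking expectations gives
$$EP(v)^2\ge c\sum_{k\ge1}\lambda_k^2E[X^{2k};|X|\ge M].\tag{A.9}$$

Since $m_{2k}\le M^{2k}+E[X^{2k};|X|\ge M]$, it remains to show that $EP(v)^2\ge c\sum_{k\ge1}\lambda_k^2$. This follows from (A.9) if $E[X^2;|X|\ge M]\ge1/2$.

Otherwise, let $X'$ be an independent copy of $X$ and let $A=\{|X|,|X'|<M\}$. As $|E[X;|X|<M]|\le1/M$, we have
$$E[(X-X')^2;A]\ge(1-M^{-2})-2M^{-2}\ge2/3.$$
By symmetry, each of the two events $A\cap\{\pm(X'-X)\ge1/2\}$ has probability at least $1/(20M^2)$.

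Now let $v^{(i)}$ be $v$ with $X_1,\dots,X_i$ replaced by independent copies $X_1',\dots,X_i'$. With probability at least $\frac12(20M^2)^{-K}$, we have $|v-\sum_{i=1}^Kc_iX_i|\le C$ and, for all $1\le i\le K$,
$$|X_i|,|X_i'|<M,\qquad c_i(X_i'-X_i)\ge\delta/2.$$
On this event (A.8) applies with $\sigma=1$. Taking expectations finishes the proof. $\square$

### A.3 Proof of Proposition 2

Divide row and column $k$ of all matrices by $\mu_{2k}^{1/2}$, which leaves $Q$ unchanged. Each $\Gamma_{jk}(h;\beta,F_T)$ is a combination of products of moments of total order $j+k$, and $\mu_{j+k}\le(\mu_{2j}\mu_{2k})^{1/2}$. The scaled population matrices and their derivatives in $\beta$ are therefore bounded. By Lemma A.2, the one at lag zero is at least $c\,\mathrm{Id}$.

Lemma A.1 bounds the scaled sampling errors, and their derivatives, by $O_p(\Delta_T)$, where
$$\Delta_T=\max_{j,k\le K}\frac{\zeta_{j+k}}{(T\mu_{2j}\mu_{2k})^{1/2}}.$$
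Since $\max_{1\le t\le T}|e_t|^{2k}\le T\mu_{2k}$ and $\mu_2\le\mu_{2k}^{1/k}$,
$$\zeta_{j+k}^2\le\mu_{2j}(T\mu_{2k})^{1-1/k}\mu_{2k}^{1/k}=T^{1-1/k}\mu_{2j}\mu_{2k}.$$
Thus $\Delta_T\le T^{-1/(2K)}$. By smoothness of $Q$, the difference $L_T-\mathcal L_K(\cdot;F_T)$ and its gradient are uniformly $O_p(\Delta_T)$. This proves (i).

For (ii), the centered fitted residuals differ from $e_t$ by a finite combination of the demeaned series $y_{t-l}$, with coefficients $O(\|\hat\theta-\theta_0\|)$. For $2\le n\le2K$, these series have empirical $L^n$ norm $O_p(\mu_n^{1/n})$, by (A.5) and Minkowski's inequality for $y^\circ$. The $n$th central moment of the residuals is therefore $\hat m_n+O_p(\|\hat\theta-\theta_0\|\mu_n)$. The coefficients of the moment products in $\Gamma_{jk}$ are smooth in $\theta$. Hence the scaled population matrices change by $O_p(\|\hat\theta-\theta_0\|)$, and (ii) follows. $\square$

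### A.4 Proof of Propositions 3 and 4

*The binding function.* Let $W_{jk}(h)=\sum_ic_i^jc_{i-h}^k$, now for all $j,k\le K$. For centered errors, expanding the powers gives
$$\Gamma_{jk}(h;\beta,G)=W_{jk}(h)\,m_{j+k}+(\text{a polynomial in }\beta\text{ and }m_2,\dots,m_{j+k-2}).$$
Multiply the last row and column by $z$. All entries become polynomials in $\beta$ and $(m_2,\dots,m_{2K-2},x,z)$. At $x=z=0$ the matrices are block diagonal, nonsingular at lag zero, and give the second expression for $\mathcal L_\infty$. Changing $(x,z)$ to $(-x,-z)$ amounts to changing the sign of the last transformation, so it leaves $Q$ unchanged.

Use the ordinary moments as coordinates if $E\epsilon_t^{2K}<\infty$, and these new coordinates otherwise. In both cases, Assumption 4, compactness and the implicit function theorem give a unique smooth minimizer $\mathsf b$ near the true coordinates. In the second case it is even in $(x,z)$, which proves (3).

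The coordinates of $F_T$ converge to the true ones. In the second case, $z_T\to0$, and $x_T\to0$ because, for every $M$,
$$|x_T|\le M^{2K-1}z_T+\Big(T^{-1}\sum_te_t^{2K-2}\mathbf 1\{|e_t|>M\}\Big)^{1/2}.$$
Thus $b_T$ is $\mathsf b$ evaluated at the sample coordinates, and both $b_T$ and $\hat\beta_T$ converge to $b$. Near $b$, the function $\mathcal L_K(\cdot;F_T)$ is uniformly strongly convex with probability tending to one. Its gradient at $\hat\beta_T$ is $O_p(\Delta_T)$. Therefore
$$\hat\beta_T-b_T=O_p(\Delta_T),\tag{A.10}$$
which is the first claim of Proposition 4.

*Moment bounds.* Suppose $E|\epsilon_t|^p<\infty$ with $p\ge2$, and put $\tau_n=T^{\max(1/2,\,n/p)-1}$. The Marcinkiewicz–Zygmund law, the central limit theorem and $\bar\epsilon=O_p(T^{-1/2})$ give
$$\hat m_n-m_n=O_p(\tau_n)\ \ (n\le p),\qquad\mu_n=o_p(T^{n/p-1})\ \ (n>p),\qquad\zeta_{n+1}/\sqrt T=O_p(\tau_n).\tag{A.11}$$
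Also, by (A.3),
$$\Delta_T=O_p\big(T^{-1/2}(\zeta_{2K-2}+z_T\zeta_{2K-1}+z_T^2\zeta_{2K})\big).\tag{A.12}$$

*Part (ii).* If $p\ge2K$, then (A.10), (A.11) and the mean value theorem give
$$\hat\beta_T-b=(D_1+o_p(1))\,\frac1T\sum_t(\epsilon_t^{2K}-m_{2K})+O_p(\tau_{2K-1}).\tag{A.13}$$
For $p$ slightly below $\alpha$, we have $\tau_{2K-1}=o(u_T^{2K}/T)$. Now apply (2).

*Part (iii).* Take $p=2K-1$. By (A.11), $z_T^{-2}=\mu_{2K}=o_p(T^{1/p})$, so $\tau_{2K-2}=T^{-1/p}=o_p(z_T^2)$. Moreover $\zeta_{2K}/\sqrt T=(\mu_{2p}\mu_2/T)^{1/2}=o_p(1)$. Hence $\Delta_T$ and the deviations $\hat m_n-m_n$, $n\le2K-2$, are all $o_p(z_T^2)$. Since $x_T/z_T\xrightarrow{p}m_{2K-1}$, equations (3) and (A.10) give $\hat\beta_T-b=z_T^2(D_2+o_p(1))$. Finally, $z_T^2\,T^{-1}\sum_t\epsilon_t^{2K}\xrightarrow{p}1$ by Minkowski's inequality.

*Part (iv).* Put $\lambda_T=u_T^{2K-2}/T$, and note that $u_T\lambda_T\to\infty$. Centering by $\bar\epsilon$ does not affect the limits (2), so
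$$\lambda_T^{-1}\big(\hat m_{2K-2}-m_{2K-2},\;x_T^2\big)\xrightarrow{d}\big(S_{2K-2},\;S_{2K-1}^2/S_{2K}\big).$$
Also $z_T^2=O_p(Tu_T^{-2K})=o_p(\lambda_T)$, and hence $x_Tz_T=o_p(\lambda_T)$.

For $p$ slightly below $\alpha$, $\tau_{2K-3}=o(\lambda_T)$. This handles the lower moments and the first term of (A.12). For $2n>\alpha$, (2) gives $\zeta_{n+1}/\sqrt T=O_p(u_T^n/T)$. The other two terms of (A.12) are therefore $O_p(z_T\lambda_T)$ and $O_p(1/u_T)$, and both are $o_p(\lambda_T)$. The result follows from (3) and (A.10).

*The converse in part (i).* Suppose $E|\epsilon_t|^p<\infty$ for some $p\ge2K$, and put $\kappa=\max(1/2,(2K-1)/p)$. Let $Y_t$ be the difference between $\epsilon_t^{2K}$ and an independent copy. Since $D_1\ne0$, (A.13) implies $\sum_tY_t=O_p(T^\kappa)$.

Lévy's inequality, $P(\max_t|Y_t|>y)\le2P(|\sum_tY_t|>y)$, then shows that $TP(|Y_1|>MT^\kappa)$ is bounded for some $M$. Hence $\epsilon_t$ has all moments of order below
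$$2K/\kappa=\min\{4K,\;2Kp/(2K-1)\}.$$
Starting from $p=2K$, finitely many repetitions reach $p=4K-2$, where $\kappa=1/2$.

By symmetry, each truncated sum $\sum_tY_t\mathbf 1\{|Y_t|\le M\}$ is the average of two variables distributed as $\sum_tY_t$. The truncated sums divided by $\sqrt T$ are therefore tight, uniformly in $M$. By the central limit theorem, their variances are bounded in $M$. Thus $EY_1^2<\infty$, and so $E\epsilon_t^{4K}<\infty$.

*The normal limits.* We use the following theorem [Billingsley (1968, Theorem 21.1)]. Let $X_t$ be a centered, square-integrable, stationary function of an i.i.d. sequence, with $\sum_m\|X_0-E(X_0\mid\epsilon_{-m},\dots,\epsilon_m)\|_2<\infty$. Then $T^{-1/2}\sum_tX_t$ is asymptotically normal with the long-run variance of $X_t$. For the polynomials below, the summability condition follows from the geometric decay of $\pi_j$.

Let $Z_t$ collect the monomials of degree at most $2K$ in $y_{t+s},\dots,y_{t-r-H}$, and let $\bar Z$ be their sample mean. Up to $O_p(1/T)$, the coefficients of $\hat\Gamma$ are fixed polynomials in $\bar Z$. The implicit function theorem gives a smooth map $\mathsf c$ with
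$$\hat\beta_T=\mathsf c(\bar Z)+O_p(1/T),\qquad b=\mathsf c(EZ_t).$$
With $4K$ moments, the theorem above applies to $Z_t$. In the direction $Z_t-EZ_t$, the derivative of $\Gamma_h$ is $\Gamma_0\tilde a_t\tilde a_{t-h}'\Gamma_0-\Gamma_h$. Differentiating (1), the derivative of the objective function is $\ell_t(\beta)$, so that of $\mathsf c$ is $-J^{-1}\partial\ell_t(b)/\partial\beta$. The delta method proves the first half of part (i).

For Proposition 4, let $G_T$ be the uncentered empirical distribution of the errors. By location invariance, $b_T=\mathsf c(E_{G_T}Z_t)$. Both $\bar Z$ and $E_{G_T}Z_t$ converge to $EZ_t$, so it suffices to prove asymptotic normality of $\sqrt T(\bar Z-E_{G_T}Z_t)$.

Write a component of $Z_t$ as $\sum_iw_i\epsilon_{t-i}^{2K}+Z_t^-$, where no error has a power above $2K-1$ in $Z_t^-$. The average of the first part is $(\sum_iw_i)T^{-1}\sum_t\epsilon_t^{2K}+O_p(1/T)$, and its leading term cancels against its expectation under $G_T$. Next, $E_{G_T}Z_t^-$ is a polynomial in sample moments of order at most $2K-1$. With $4K-2$ moments, the theorem above applies jointly to these sample moments and to $Z_t^-$. The delta method concludes the proof. $\square$

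### A.5 Proof of Proposition 5

Write $O_n$ for an analytic remainder of order $n$ in $(\beta,\psi)$, and set $\phi_h=0$ for $h>r$.

*Step 1: The minimizer.* Consider the objective function in either coordinate system of Appendix A.4, or the limit in Corollary 2 with a fixed positive definite $R$. At $\psi=0$, its lag-zero matrix is positive definite for all $\beta$. This holds for the first block because $F$ has infinite support, and for the second by the Schur product theorem. The objective function is therefore analytic in $\beta$, $\psi$ and the coordinates, for $\psi$ near zero.

By (1), it is at least $\sum_{h\le H}\rho_h^2$, where $\rho_h=W_{11}(h)/W_{11}(0)$. Let $\psi=0$. The objective function vanishes at $\beta=0$. If $\phi_h$ is the last nonzero coefficient of $\beta$, then $\rho_h\ne0$. Also $\rho_h=-\phi_h+O_2$. Thus $\beta=0$ is the unique minimizer and has a positive definite Hessian.

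By compactness and the implicit function theorem, the minimizer remains unique, interior and nondegenerate for small $\psi$. It is jointly analytic in $\psi$ and the coordinates, so its expansions in $\psi$ can be differentiated with respect to the coordinates.

*Step 2: Parts (i) and (ii).* We have $c_0=1+O_2$, $c_{-1}=\psi+O_2$ and $c_h=-\phi_h+O_2$ for $h\ge1$. The other coefficients are of second order in total.

For a distribution with $2K$ moments, put $V=\mathrm{Var}\,a(\epsilon_t)$, $\mathbf g=\mathrm{Cov}(a(\epsilon_t),\epsilon_t)$ and $\mathbf d=E\frac{da}{dv}(\epsilon_t)$. Then $\Gamma(0)=V+O_1$ and
$$\Gamma(h)=-\phi_h\,\mathbf d\mathbf g'+\psi\mathbf 1\{h=1\}\,\mathbf g\mathbf d'+O_2.$$
The vector $\mathbf g$ is the first column of $V$, so $\mathbf g'V^{-1}\mathbf g=m_2$ and $\mathbf d'V^{-1}\mathbf g=1$. Passing to the basis $P_1,\dots,P_K$ gives $m_2\mathbf d'V^{-1}\mathbf d=\mathcal I_K$. Hence
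$$\mathcal L_K=\mathcal I_K(\|\beta\|^2+\psi^2)-2\phi_1\psi+O_3,\qquad \mathsf b=(\psi/\mathcal I_K,0,\dots,0)'+O(\psi^2).\tag{A.14}$$
The displayed coefficients are rational in the moments, so these identities extend to the coordinates $(x,z)$.

Next, $\mathcal I_K=\mathcal I_{K-1}+m_2\nu_K^2/EP_K^2$. By the Gram–Schmidt formula, $EP_K^2$ equals $m_{2K}$ minus a quadratic polynomial in $m_{2K-1}$. Likewise $\nu_K=\nu^0-\chi m_{2K-1}$, with $\chi=\nu_{K-1}/EP_{K-1}^2$. The coefficients here depend only on moments up to order $2K-2$. Thus
$$\mathcal I_K=\mathcal I_{K-1}+m_2(\nu^0z-\chi x)^2\big(1+O(x^2+z^2)\big).$$
With Step 1 and (A.14), this proves (i). It also shows that, up to $O(\psi^2)$, the first components of $D_1$, $D_2$ and $D_3$ are
$$\frac{\psi\,m_2\nu_K^2}{(\mathcal I_K\,EP_K^2)^2},\qquad-\frac{\psi\,m_2\nu_K^2}{\mathcal I_{K-1}^2},\qquad-\frac{\psi\,m_2\chi^2}{\mathcal I_{K-1}^2}.$$
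This proves (ii).

*Step 3: Part (iii).* Let $K=2$ and $m_3=0$, and put $w=1-2m_2^2/(m_4-m_2^2)$. The matrices are diagonal, and $\Gamma_{22}(h)$ is proportional to $wW_{22}(h)+(1-w)W_{11}(h)^2$. The objective function is $\sum_h(\rho_h^2+\omega_h^2)$, where
$$\omega_h=w\big(\phi_h^2+\psi^2\mathbf 1\{h=1\}\big)+(1-w)\big(\phi_h-\psi\mathbf 1\{h=1\}\big)^2+O_3.$$
At $\beta=(\psi,0,\dots,0)'$, the residual filter $(1-\psi L)/(1-\psi L^{-1})$ has modulus one on the unit circle, so all $\rho_h$ vanish. The gradient there is $(8w^2\psi^3,0,\dots,0)'+O(\psi^4)$. Between this point and the minimizer, the Hessian is $2\,\mathrm{Id}+O(\psi)$. Therefore
$$\mathsf b=(\psi-4w^2\psi^3,0,\dots,0)'+O(\psi^4).$$
Up to $O(\psi^4)$, the first components of $D_1$ and $D_2$ are thus $-16w\,m_2^2\psi^3/(m_4-m_2^2)^2$ and $16m_2^2\psi^3$. Since $w=0$ only if $m_4=3m_2^2$, part (iii) follows.

*Step 4: Part (iv).* Let $n$ be the smallest integer above $\alpha/2$, so that $n\le K-1$. Let $R$ now denote the block of the matrix in Corollary 2 indexed by $n,\dots,K$. The limiting objective function is a nonrandom function plus the contribution $\Lambda_n(\beta;R)$ of this block.

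The matrix $R$ is the normalized Gram matrix of the sequences $(\xi_i^k)_{i\ge1}$, so it is almost surely positive definite. Let $\iota$ be the first basis vector and put $\mathcal I(R)=\iota'R^{-1}\iota$, which is at least $1/(1-R_{n,n+1}^2)$. We have
$$\sum_{i\ge2}|\xi_i/\xi_1|^{2n}\le\mathcal E_1^{2n/\alpha}\sum_{i\ge2}(\mathcal E_i-\mathcal E_1)^{-2n/\alpha}.$$
The last sum is finite and independent of $\mathcal E_1$. So the left side is arbitrarily small with positive probability, and then $R_{n,n+1}^2$ is arbitrarily close to one. Thus $\mathcal I(R)$ is unbounded. We can fix two positive definite matrices $R^{(1)},R^{(2)}$ in the support of $R$ with $\mathcal I(R^{(1)})\ne\mathcal I(R^{(2)})$. They do not depend on $\psi$.

The expansions of the $c_i$ give $R\circ W(0)=R+O_1$ and
$$R\circ W(h)=(-\phi_h)^n\,\iota\iota'R+\psi^n\mathbf 1\{h=1\}\,R\iota\iota'+O_{n+1}.$$
It follows that
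$$\Lambda_n(\beta;R)=\mathcal I(R)\Big(\sum_h\phi_h^{2n}+\psi^{2n}\Big)+2(-\phi_1\psi)^n+O_{2n+1}.\tag{A.15}$$
The quadratic part of the full objective function has the form in (A.14), with a constant $\mathcal I\ge1$. This constant is $\mathcal I(R)$ if $n=1$, and $\mathcal I_q$ if $q\ge1$. In the remaining case, $\alpha=2$ and $q=0$, it is 1.

The minimizer for $R^{(1)}$ is therefore the interior point $(\psi/\mathcal I,0,\dots,0)'+O(\psi^2)$. By (A.15), the derivative in $\phi_1$ of the objective function for $R^{(2)}$ at this point is
$$2n\big[\mathcal I(R^{(2)})-\mathcal I(R^{(1)})\big](\psi/\mathcal I)^{2n-1}+O(\psi^{2n}).$$
This is nonzero for small $\psi\ne0$, so the two functions have no common minimizer.

Suppose that $\hat\beta_T-\beta_T\xrightarrow{p}0$ for a nonrandom sequence $\beta_T$. By compactness, $\hat\beta_T$ converges in probability to a constant along a subsequence. By Corollary 2, this constant minimizes the limiting function almost surely. By continuity, it does so for every $R$ in the support, including $R^{(1)}$ and $R^{(2)}$. This is a contradiction. $\square$

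## References

Andrews, B. and R. A. Davis (2013). Model identification for infinite variance autoregressive processes. *Journal of Econometrics* 172, 222–234.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Davis, R. A. and J. E. Marengo (1990). Limit theory for the sample covariance and correlation matrix functions of a class of multivariate linear processes. *Stochastic Models* 6, 483–497.

Davis, R. A. and S. Resnick (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Annals of Probability* 13, 179–195.

Davis, R. A. and S. Resnick (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Annals of Statistics* 14, 533–558.

Fries, S. and J.-M. Zakoïan (2019). Mixed causal-noncausal AR processes and the modelling of explosive bubbles. *Econometric Theory* 35, 1234–1270.

Giancaterini, F., A. Hecq, J. Jasiak and A. Manafi Neyazi (2025). Regularized generalized covariance (RGCov) estimator. arXiv:2504.18678.

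Gospodinov, N., R. Kan and C. Robotti (2015). Asymptotic variance approximations for invariant estimators in uncertain asset-pricing models. Federal Reserve Bank of Atlanta Working Paper 2015-9.

Gourieroux, C. and J. Jasiak (2018). Misspecification of noncausal order in autoregressive processes. *Journal of Econometrics* 205, 226–248.

Gourieroux, C. and J. Jasiak (2023). Generalized covariance estimator. *Journal of Business & Economic Statistics* 41, 1315–1327.

Hall, A. R. and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics* 114, 361–394.

Jarrett, R. G. (1984). Bounds and expansions for Fisher information when the moments are known. *Biometrika* 71, 101–113.

Jasiak, J. and A. Manafi Neyazi (2026). Generalized covariance online estimator and sample split inference. arXiv:2612.10038.

Lanne, M. and P. Saikkonen (2011). Noncausal autoregressions for economic time series. *Journal of Time Series Econometrics* 3(3).

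LePage, R., M. Woodroofe and J. Zinn (1981). Convergence to a stable distribution via order statistics. *Annals of Probability* 9, 624–632.

Manafi Neyazi, A. (2025). Generalized covariance estimator under misspecification. arXiv:2509.13492, version of September 2026.

Resnick, S. (2007). *Heavy-Tail Phenomena*. Springer.

Wald, A. and J. Wolfowitz (1943). An exact test for randomness in the non-parametric case based on serial correlation. *Annals of Mathematical Statistics* 14, 378–388.
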